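\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\LC}{\mathcal{L}_{\lvert\cdot\rvert}}
\newcommand{\LI}{\mathcal{L}_{[\,]}}
\newcommand{\LS}{\mathcal{L}_{\Sigma}}
\newcommand{\Lf}[1]{\mathcal{L}_{#1}}
\newcommand{\SAT}{\mathit{SAT}_{\Sigma}}
\newcommand{\size}{\mathit{size}}
\newcommand{\Sum}{\mathit{sum}}
\newcommand{\ints}{\mathit{ints}}
\newcommand{\lb}{\mathit{lb}}
\newcommand{\ub}{\mathit{ub}}
\newcommand{\un}{\mathit{un}}
\newcommand{\NPPP}{\mathrm{NP}^{\mathrm{PP}}}
\newcommand{\flatten}{\mathsf{flatten}}
\newcommand{\solve}{\mathsf{solve\_sum}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
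\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Integrating Sum Constraints into a Theory of Finite Sets\\
with Cardinality: Decidable Fragments and Their Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Specifications often refer to the sum of a set of integers as well as to its
size. Cristi\'a and Rossi gave a decision procedure for quantifier-free
formulas over hereditarily finite sets with cardinality and linear integer
arithmetic, and later added integer intervals. Neither language can express
sums. In this paper we add sum constraints and show that the complexity of
satisfiability, with numerals in binary, is determined by the bounds that may
be placed on the elements of a set. Without bounds the problem is NP-complete.
With constant bounds, such as $A\subseteq\N$, it is $\NPPP$-complete. If we
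also allow variable bounds that keep elements away from zero, such as the
minimum of a set of natural numbers, it is NEXPTIME-complete; here hardness
relies on a recent preprint by Cantone. Variable bounds in the opposite
direction make the problem undecidable. Formulas with arbitrary bounds and
intervals remain decidable if they contain at most one sum constraint.
\end{abstract}

\section{Introduction}

Formal specifications based on set theory often mention the total of a set of
numbers. Suppose, for instance, that jobs of unit length occupy distinct time
slots and that $A$ is the set of slots given to one client. The sum of $A$ is
that client's total completion time, a release date is a lower bound on $A$,
and a deadline is an upper bound. Proof obligations about such quantities can
be discharged automatically if they lie in a decidable fragment.

\citet{CR23} give a decision procedure for $\LC$, a quantifier-free language
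with nested finite sets, Boolean set operations, cardinality and linear
integer arithmetic. \citet{CR24} extend it to the language $\LI$, which also
has integer intervals with variable limits. Neither language can express the
sum of a set.

In this paper we extend $\LC$ with a sum constraint and with lower and upper
bounds on the elements of a set. We call a variable bound \emph{outward} if it
says $A\subseteq[k,\infty)$ with $k\ge0$, or $A\subseteq(-\infty,k]$ with
$k\le0$. With the opposite signs of $k$ we call it \emph{inward}. Our results,
for numerals written in binary, are the following.

\begin{center}
\begin{tabular}{lll}
\hline
\textsc{Bounds} & \textsc{Sum constraints} & \textsc{Satisfiability}\\
\hline
none & any number & NP-complete\\
constant & any number & $\NPPP$-complete\\
constant and outward & any number & NEXPTIME-complete\\
inward & any number & undecidable\\
arbitrary & at most one & decidable\\
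\hline
\end{tabular}
\end{center}

Every row extends $\LC$, and the last row strictly extends $\LI$. The main
contributions are the second and third rows. The lower bound in the third row
uses a preprint by \citet{Can26}; no other result depends on it.

The difficulty is that the elements of a set are distinct. A set of $k$
positive integers has sum at least $k(k+1)/2$, and different Venn regions
compete for the same small integers. So the constraints are not linear, and
the regions cannot be treated independently. We show that a region whose mean
exceeds a computable threshold can be moved arbitrarily far from zero, where
the competition disappears. We then show that the remaining regions have a
succinct description.

\paragraph{Structure of the paper.}
Section~\ref{language} defines the language and its fragments.
Section~\ref{solver} introduces the solver and eliminates nested sets.
Section~\ref{sums} deals with sums. Section~\ref{decproc} proves that the
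solver is a decision procedure for the fragments above, and
Section~\ref{lower} gives the lower bounds. Related work is discussed in
Section~\ref{related}, and Section~\ref{concl} concludes. The combinatorial
lemmas are proved in Appendix~\ref{proofs}.

\section{$\LS$: a language for finite sets, cardinality and sums}
\label{language}

\subsection{Syntax}

As in $\LC$, there are three sorts: $\mathsf{Set}$, $\mathsf{Int}$ and
$\mathsf{Ur}$.

\begin{definition}[Terms and formulas]
Besides the variables of each sort, the terms are:
\begin{itemize}[nosep]
\item the set terms $\emptyset$ and $\{x\sqcup A\}$, where $A$ is a set term
and $x$ is any term;
\item the linear integer terms, with numerals in binary;
\item the ur-terms $f(x_1,\dots,x_k)$, where the $x_i$ are any terms and $f$
comes from a countable signature with infinitely many constants.
\end{itemize}
The constraints of $\LC$ are $x=y$, $x\ne y$, $x\in A$, $x\notin A$,
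$\un(A,B,C)$, $A\parallel B$, $\size(A,k)$ and $k\le m$. Here $A,B,C$ are set
terms and $k,m$ are integer terms. The language $\LS$ also has the constraints
\[
\Sum(A,k),\qquad \ints(A),\qquad \lb(A,k),\qquad \ub(A,k).
\]
The last two are called \emph{bounds}, and $k$ is their \emph{limit}. Formulas
are built from constraints with $\land$ and $\lor$. \qed
\end{definition}

\begin{definition}[Fragments]
A bound is \emph{constant} if its limit is a numeral. The \emph{outward}
bounds are the formulas
\[
\lb^+(A,k):=0\le k\land\lb(A,k),\qquad \ub^-(A,k):=k\le0\land\ub(A,k),
\]
and the \emph{inward} bounds are the formulas
\[
\lb^-(A,k):=k\le0\land\lb(A,k),\qquad \ub^+(A,k):=0\le k\land\ub(A,k).
\]
The fragment $\Lf0$ of $\LS$ allows no bounds, $\Lf1$ allows constant bounds,
and $\Lf2$ allows constant and outward bounds. \qed
\end{definition}

\subsection{Semantics}

The domain $D$ is the least collection that contains $\Z$ and is closed under
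forming finite sets and formal expressions $f(d_1,\dots,d_k)$. These
expressions are the ur-elements. Thus uninterpreted symbols are free
constructors, as in CLP($\mathit{SET}$) \citep{DPPR00}. Every object has a
finite height, which exceeds the heights of its elements or arguments.

The term $\{x\sqcup A\}$ denotes $\{x\}\cup A$. The constraints $\un(A,B,C)$,
$A\parallel B$ and $\size(A,k)$ mean $C=A\cup B$, $A\cap B=\emptyset$ and
$|A|=k$. We write $\Sigma A$ for the sum of the elements of $A\cap\Z$. All
intervals in this paper are intervals of integers. The new constraints are
interpreted as follows:
\begin{align*}
\Sum(A,k)&:\ \Sigma A=k, & \ints(A)&:\ A\subseteq\Z,\\
\lb(A,k)&:\ A\subseteq[k,\infty), & \ub(A,k)&:\ A\subseteq(-\infty,k].
\end{align*}

\begin{example}\label{ex:basic}
The formula $\lb(A,1)\land\size(A,2)\land\Sum(A,4)\land3\notin A$ is
unsatisfiable, although the multiset with two copies of $2$ meets all four
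requirements. The formula
\begin{equation}\label{eq:parabola}
\lb(A,1)\land\size(A,k)\land\Sum(A,s)\land1\le k
\end{equation}
holds for some $A$ exactly when $k\ge1$ and $s\ge k(k+1)/2$. By chaining
copies of \eqref{eq:parabola}, an $\Lf1$ formula can force doubly exponential
cardinalities. \qed
\end{example}

\subsection{Derived constraints}\label{derived}

Inclusion, intersection, difference and the negations of the $\LC$ constraints
are definable with fresh variables \citep{DPPR00,CR23}. The negations of the
new constraints are definable in $\Lf0$. With fresh variables $B$, $i$, $u$ of
sorts $\mathsf{Set}$, $\mathsf{Int}$, $\mathsf{Ur}$, we put:
\begin{align*}
\lnot\Sum(A,k)&:=\Sum(A,i)\land i\ne k,\\
\lnot\ints(A)&:=B\in A\lor u\in A,\\
\lnot\lb(A,k)&:=\lnot\ints(A)\lor(i\in A\land i<k),
\end{align*}
and likewise for $\ub$. The statement that $A$ is a set of natural numbers
with minimum $k$ is the $\Lf2$ formula $k\in A\land\lb^+(A,k)$. Following
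\citet{CR24}, the equation $A=[k,m]$ is expressed by
\[
(m<k\land A=\emptyset)\ \lor\ (\lb(A,k)\land\ub(A,m)\land\size(A,m-k+1)).
\]
Hence $\LI$ translates into the formulas of $\LS$ without sum constraints.

\section{$\SAT$: a constraint solving procedure for fragments of $\LS$}
\label{solver}

\subsection{The solver}

The solver $\SAT$ takes either an $\Lf2$ formula or an $\LS$ formula with at
most one sum constraint. It runs two nondeterministic routines. The first,
$\flatten$, turns the formula into a problem about coloring the integers. The
second, $\solve$, solves that problem. The answer is ``satisfiable'' if some
computation accepts.

We use two known facts throughout. Feasibility of integer linear programs
(ILP) is in NP \citep{Pap81}. Moreover, a linear combination of vectors from
$G\subseteq\{0,1\}^d$ with coefficients in $\N$ is also such a combination of
at most $2d\log_2(4d)$ vectors from $G$ \citep{ES06}. We call this the
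\emph{sparsity bound}, and write $\nu$ for its value at $d=n+1$, where $n$ is
as in the next definition.

\subsection{Set solving ($\flatten$)}

Given sets $X_1,\dots,X_n$, the \emph{color} of an object is the vector in
$\{0,1\}^n$ that records which $X_j$ contain it.

\begin{definition}[Coloring system]
A \emph{coloring system} $\Psi$ has as unknowns a vector $z\in\N^l$ and a map
$\chi:\Z\to\{0,1\}^n$ with finite support, where $n\ge1$. It consists of:
\begin{itemize}[nosep]
\item a set $R\subseteq\{0,1\}^n\setminus\{0\}$, given by a propositional
formula;
\item a system of $r\ge1$ linear equations with integer coefficients,
\begin{equation}\label{eq:main}
Ez+P\sum_{p\in\Z}\chi(p)+Q\sum_{p\in\Z}p\,\chi(p)=t;
\end{equation}
\item bounds $\lb(j,k)$ and $\ub(j,k)$, where $1\le j\le n$ and the limit $k$
is a numeral, $z_i$ or $-z_i$. Such a bound \emph{applies} to the colors $c$
with $c_j=1$.
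\end{itemize}
A \emph{solution} satisfies \eqref{eq:main} and has, for every $p$,
$\chi(p)\in R\cup\{0\}$ and $p\ge k$ (resp., $p\le k$) for each lower (resp.,
upper) bound with limit $k$ that applies to $\chi(p)$. The bounds
$\lb(j,z_i)$ and $\ub(j,-z_i)$ are \emph{outward}. The \emph{number of sums}
of $\Psi$ is the number of nonzero columns of $Q$. \qed
\end{definition}

\begin{lemma}[Equisatisfiability]\label{l:flat}
There is a nondeterministic polynomial-time routine $\flatten$ such that an
$\LS$ formula $\Phi$ is satisfiable if and only if one of the coloring systems
returned on $\Phi$ has a solution. Either of the following can be ensured.
\begin{enumerate}[label=(\alph*),nosep]
\item On $\Lf0$ the systems have no bounds, on $\Lf1$ only constant bounds,
and on $\Lf2$ only constant and outward bounds.
\item The number of sums is at most the number of sum constraints in $\Phi$.
\end{enumerate}
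\end{lemma}

\begin{proof}
Choose one side of every disjunction. Name all subterms by fresh variables,
except the limits of constant bounds. The result is a conjunction of linear
constraints, of equations $A=\emptyset$, $A=\{x\sqcup B\}$ and
$u=f(x_1,\dots,x_k)$ between variables, and of constraints applied to
variables. Guess which variables of the same sort are equal and identify them.
Call the result $\Phi'$. A solution of $\Phi'$ yields one of $\Phi$. If $\Phi$
is satisfiable, some $\Phi'$ has an injective solution.

Next guess a relation $x\prec A$ between variables and set variables, which
stands for membership. Reject in the following cases:
\begin{itemize}[nosep]
\item $\Phi'$ contains $x\ne x$, or $x=y$ for distinct variables, or a
constraint $x\in A$ or $x\notin A$ that disagrees with $\prec$;
\item two equations of the form $u=f(\vec x)$ are identical on exactly one of
their two sides;
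\item there is a cycle in the graph with edges $x\to A$ for $x\prec A$ and
edges $x_i\to u$ for $u=f(\vec x)$.
\end{itemize}
An injective solution, with its true membership relation, passes these tests.

Let $\U$ be a countably infinite set disjoint from $\Z$. We write a formula
$\Phi''$ about finite subsets of $\Z\cup\U$. It has the set and integer
variables of $\Phi'$, and a new set variable $S_x$ for each variable $x$ of
$\Phi'$. It says that:
\begin{itemize}[nosep]
\item the $S_x$ are pairwise disjoint singletons;
\item $S_x\subseteq\Z$ and $\Sigma S_x=x$ if $x$ is an integer variable, and
$S_x\subseteq\U$ otherwise;
\item $S_x\subseteq A$ if $x\prec A$, and $S_x\cap A=\emptyset$ otherwise;
\item distinct set variables of $\Phi'$ have a non-empty symmetric difference;
\item $A=S_x\cup B$ for each equation $A=\{x\sqcup B\}$;
\item the equations $A=\emptyset$, the linear constraints, and the constraints
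$\un$, $\parallel$, $\size$, $\Sum$, $\ints$, $\lb$, $\ub$ of $\Phi'$ hold.
\end{itemize}
For (b), replace $\Sigma S_x=x$ by $\lb(S_x,x)\land\ub(S_x,x)$. An injective
solution of $\Phi'$ solves $\Phi''$, with $\U=D\setminus\Z$ and $S_x=\{x\}$.

Conversely, take a solution of $\Phi''$ and write $S_x=\{e_x\}$. Define
$h:\Z\cup\U\to D$ as follows. It is the identity on $\Z$. For a set variable
$A$ of $\Phi'$, let $h(e_A)=\{h(e):e\in A\}$. For an equation $u=f(\vec x)$,
let $h(e_u)=f(h(e_{x_1}),\dots,h(e_{x_k}))$. The other elements of $\U$ go to
distinct constants that do not occur in $\Phi'$. The second and third tests
make $h$ well defined.

Suppose that $h(e)=h(e')$ with $e\ne e'$, and that this value has least
height. It is neither an integer nor a new constant. If it is a set, then
$e=e_A$ and $e'=e_B$ for distinct variables $A,B$. An element that lies in
only one of $A,B$ has the same image as some element of the other, which
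contradicts minimality. Otherwise $e=e_u$ and $e'=e_v$ with equations
$u=f(\vec x)$ and $v=f(\vec y)$. By the second test, some $x_i$ and $y_i$ are
distinct variables, and $h(e_{x_i})=h(e_{y_i})$ again contradicts minimality.
So $h$ is injective. It fixes the integers and sends $\U$ to non-integers.
Hence it preserves Boolean relations, cardinalities, sums and bounds, and
$x\mapsto h(e_x)$ solves $\Phi'$.

Finally, name the symmetric differences by set variables, and let
$X_1,\dots,X_n$ be all the set variables. The Boolean constraints and the
inclusions in $\Z$ or $\U$, including those implied by bounds, restrict the
nonzero colors to a set $R$ on $\Z$ and to a set $R'$ on $\U$. Otherwise the
elements of $\U$ affect only the cardinalities, through the sum of their
colors. By the sparsity bound we may guess at most $\nu$ colors in $R'$ and
introduce a natural unknown for the number of elements of each. Write integer
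variables as differences of natural unknowns, and add slack unknowns to the
inequalities. Equate each variable limit to $z_i$ or $-z_i$ for a new unknown
$z_i$. The sign is prescribed for an outward bound and is guessed otherwise.
This gives the coloring system.
\end{proof}

\section{Sum solving ($\solve$)}\label{sums}

The routine $\solve$ has four variants, described in
Sections~\ref{nobounds}--\ref{onesum}. We first state the lemmas they share.

\subsection{Four lemmas on sums}

The first lemma says that a large sum leaves room to avoid collisions. All
constant polynomials, including $0$, are given degree $0$.

\begin{lemma}[Placement]\label{l:place}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Let $F\subseteq\Z$ be finite, and let $k\ge2$, $m$ and
$s>k(m+k+2|F|)$ be integers. Then some $k$-element subset of
$[m,\infty)\setminus F$ has sum $s$.
\item Let $f\in\N$, and let $(\hat k_\gamma,\hat m_\gamma,\hat s_\gamma)$ be
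finitely many triples of polynomials in $\N[T]$ with $\hat k_\gamma(0)\ge2$
and $\deg\hat s_\gamma\ge\max(1,3\deg\hat k_\gamma,3\deg\hat m_\gamma)$. For
every large enough $T\in\N$ and every set $F$ of at most $f$ integers, there
are pairwise disjoint sets
$Y_\gamma\subseteq[\hat m_\gamma(T),\infty)\setminus F$ with
$|Y_\gamma|=\hat k_\gamma(T)$ and $\Sigma Y_\gamma=\hat s_\gamma(T)$.
\end{enumerate}
\end{lemma}

The second lemma turns a large ratio between two coordinates of a solution
into a gap between their rates of growth.

\begin{lemma}[Stretching]\label{l:stretch}
Let $Mv=t$ be a system of $r$ equations in at most $q$ unknowns. Suppose that
the entries of $M$ and $t$ are integers of absolute value at most $a$, where
$a\ge1$. Put $C=(2q+1)(ra)^r$ and let $\theta\ge1$. For every solution $v$
over $\N$ there is a vector $\hat v$ over $\N[T]$ with $M\hat v=t$ and
$\hat v(0)=v$ such that, for all coordinates $e,f$:
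\begin{enumerate}[label=(\roman*),nosep]
\item if $v_e\le\theta$, then $\hat v_e$ is constant;
\item if $v_e>C\theta$, then $\hat v_e$ is not constant;
\item if $v_f>Cv_e$, then $\deg\hat v_f\ge3\deg\hat v_e$.
\end{enumerate}
\end{lemma}

The third lemma reduces the number of colors. The sparsity bound alone does
not suffice, because it could give two singleton regions the same sum.

\begin{definition}[Profile]
A \emph{profile} is a set $G$ of nonzero colors, with integers $k_c\ge1$ and
$s_c$ for each $c\in G$, such that $s_a\ne s_b$ whenever $a\ne b$ and
$k_a=k_b=1$. Its \emph{totals} are the vectors $\sum k_cc$ and $\sum s_cc$. It
is \emph{sparse} if $|G|\le3n+2\nu$. \qed
\end{definition}

\begin{lemma}[Sparse profiles]\label{l:sparse}
Let $\rho=8^nn!$ and $\mu\in\Z$. Suppose that a profile on $G$ has
$s_c\ge\mu k_c+\rho$ for all $c\in G$. Then there is a sparse profile
$(k',s')$ on a subset $G'$ of $G$ that has the same totals and satisfies
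$s'_c\ge\mu k'_c$ for all $c\in G'$.
\end{lemma}

In the last lemma, a \emph{run} of a word is a maximal block of equal letters.

\begin{lemma}[Few runs]\label{l:runs}
Every word over $m$ letters can be rearranged into a word with at most $2m^3$
runs, without changing the sum of the positions of any letter.
\end{lemma}

\subsection{Systems without bounds}\label{nobounds}

\begin{proposition}\label{p:none}
Solvability of coloring systems without bounds is in NP.
\end{proposition}

\begin{proof}
A solution determines a profile: $k_c$ is the number of integers of color $c$
and $s_c$ is their sum. The totals are the two vectors summed in
\eqref{eq:main}. Lemma~\ref{l:sparse}, with $\mu$ sufficiently negative, gives
a sparse profile with the same totals.

Conversely, every profile comes from a coloring. For each $c$ with $k_c=1$,
give color $c$ to the integer $s_c$. Then place the other colors one at a time
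by Lemma~\ref{l:place}(a), with $m$ sufficiently negative.

So it suffices to guess $G\subseteq R$ with $|G|\le3n+2\nu$, the colors with
$k_c=1$, and a strict order on their sums. What remains is an ILP problem of
polynomial size.
\end{proof}

\subsection{Systems with constant bounds}\label{constant}

The following notation is also used in Section~\ref{outward}. Let $H$ be the
least positive integer that exceeds the absolute value of every numeral limit.
A \emph{class} is a pair $\gamma=(\epsilon,c)$ with $c\in R$ such that either
$\epsilon=1$ and no upper bound applies to $c$, or $\epsilon=-1$ and no lower
bound applies to $c$. We call $\epsilon$ the \emph{sign} of $\gamma$.

Suppose that all bounds are constant or outward. An integer $p$ with
$\epsilon p\ge H$ can have color $c\in R$ only if $(\epsilon,c)$ is a class,
and in that case $p$ satisfies all constant bounds that apply to $c$. Put
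$P_\gamma=Pc$ and $Q_\gamma=\epsilon Qc$. If $k$ such integers have absolute
values that add up to $s$, they contribute $kP_\gamma+sQ_\gamma$ to
\eqref{eq:main}. Let $\alpha\ge1$ bound the absolute values of the entries of
$E,P,Q,t$.

Now let $\Psi$ have only constant bounds. The numbers
\[
q=l+2^{n+3},\qquad C=(2q+1)(4rn\alpha H^2)^r,\qquad N=2C^3
\]
have polynomially many bits. A \emph{coloring} of a set $J\subseteq[-N,N]$ is
a map $\chi_0:J\to R\cup\{0\}$ that respects the bounds. Its \emph{value} is
the pair $\bigl(\sum_{p\in J}\chi_0(p),\sum_{p\in J}p\,\chi_0(p)\bigr)$.

\begin{definition}[Relaxed solution]
A \emph{relaxed solution} of $\Psi$ consists of $z\in\N^l$, a coloring
$\chi_0$ of $[-N,N]$, and one profile for each sign $\epsilon$. For each color
$c$ of the profile of sign $\epsilon$, the pair $\gamma=(\epsilon,c)$ must be
a class, and its numbers, written $k_\gamma$ and $s_\gamma$, must satisfy
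$s_\gamma\ge(N+1)k_\gamma$. Moreover,
\begin{equation}\label{eq:relaxed}
Ez+P\sum_p\chi_0(p)+Q\sum_pp\,\chi_0(p)
 +\sum_\gamma(k_\gamma P_\gamma+s_\gamma Q_\gamma)=t
\end{equation}
must hold. \qed
\end{definition}

Every solution induces a relaxed solution, by counting and adding the integers
of each class outside $[-N,N]$. The profiles of a relaxed solution need not be
realizable there, since $k_\gamma$ may be much greater than $N$. The next
lemma shows that this does not affect solvability.

\begin{lemma}[Repair]\label{l:repair}
If $\Psi$ has a relaxed solution, then it has a solution whose induced
profiles satisfy $s_\gamma\ge(N+1)k_\gamma+\rho$.
\end{lemma}

\begin{proof}
Call a \emph{group} each member of the two profiles, and also each non-empty
set $\{p:H\le\epsilon p\le N,\ \chi_0(p)=c\}$ with $c\in R$. A group has a
class, a count $k\ge1$, and a sum of absolute values $s$. There are at most
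$2^{n+2}$ groups.

Fix $\chi_0$ on $(-H,H)$ and move its contribution to the right-hand side of
\eqref{eq:relaxed}. Regard $z$ and the counts and sums of the groups as
unknowns. This linear system has at most $q$ unknowns, and its entries are
bounded by $4n\alpha H^2$. Apply Lemma~\ref{l:stretch} with $\theta=2C^2$. Say
that a group \emph{moves} if its polynomial $\hat s$ is not constant.

A group from a profile has $s>N=C\theta$, so it moves. It also has $s>Ck$.
Hence a group with $s\le Ck$ consists of actual integers, and so $s\ge k^2/2$.
Then $k\le2C$ and $s\le2C^2$, and both $\hat k$ and $\hat s$ are constant by
(i). For all other groups (iii) gives $\deg\hat s\ge3\deg\hat k$.
Consequently:
\begin{itemize}[nosep]
\item a group that does not move comes from $\chi_0$ and has constant $\hat k$
and $\hat s$;
\item a moving group has $\deg\hat s\ge\max(1,3\deg\hat k)$.
\end{itemize}

Take $T$ large. Keep the colors on $(-H,H)$ and on the groups that do not
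move, and give color $0$ to the rest of $[-N,N]$.

A moving group with $k=1$ has $\hat k=1$ by (i). Put its element at
$\epsilon\hat s(T)$, which lies outside $[-N,N]$. Two groups of the same sign
with $k=1$ have different values $\hat s(0)$. Indeed, those from $\chi_0$ are
distinct integers with $s\le N$, and those from the profile have distinct sums
greater than $N$. So their polynomials differ, and for large $T$ their
elements differ.

For each sign, place the absolute values of the remaining moving groups by
Lemma~\ref{l:place}(b), with $\hat m=N+1$, avoiding the elements just chosen.
Together with $\hat z(T)$ this is a solution. For large $T$ each moving group
has $\hat s(T)\ge(N+1)\hat k(T)+\rho$. Outside $[-N,N]$ each class is a union
of moving groups, so the required inequality follows.
\end{proof}

The coloring $\chi_0$ is exponentially long, so it cannot be guessed directly.
The following lemma is proved in Appendix~\ref{proofs}.

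\begin{lemma}[Short descriptions]\label{l:short}
There is a polynomial-time algorithm with a $\Sigma^p_2$ oracle that maps
$\Psi$, a string $w$ and $p\in[-N,N]$ to a vector $\chi_w(p)\in\{0,1\}^n$, and
that has the following property. For every coloring of $[-N,N]$ there is a
string $w$, of length polynomial in the size of $\Psi$, such that $\chi_w$ is
a coloring with the same value.
\end{lemma}

\begin{proposition}\label{p:const}
Solvability of coloring systems with only constant bounds is in $\NPPP$.
\end{proposition}

\begin{proof}
If $\Psi$ has a solution, it has a relaxed solution. Apply
Lemma~\ref{l:repair}, and then Lemma~\ref{l:sparse} with $\mu=N+1$ to each
sign. This gives a relaxed solution with sparse profiles. By
Lemma~\ref{l:short} we may assume that its coloring is $\chi_w$ for a short
$w$. Conversely, any relaxed solution yields a solution by
Lemma~\ref{l:repair}.

The algorithm guesses $w$. It counts the integers at which $\chi_w$ violates
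$R$ or a bound, and rejects unless there are none. Then it computes the value
of $\chi_w$, also by counting. For example, $\sum_{p>0}p\,\chi_w(p)_j$ is the
number of pairs $0<p'\le p\le N$ with $\chi_w(p)_j=1$. Each of these tasks
counts the witnesses of a predicate in the polynomial hierarchy. Such counts
are computable in polynomial time with a $\#\mathrm P$ oracle \citep{TW92},
and hence with a PP oracle. Finally the algorithm searches for $z$ and two
sparse profiles that complete a relaxed solution. As in
Proposition~\ref{p:none}, this takes a guess and an ILP problem, both of
polynomial size.
\end{proof}

\subsection{Systems with outward bounds}\label{outward}

Let $\Psi$ have constant and outward bounds. We begin with some guesses.

Add an unknown constrained to equal $H$. Guess a total preorder on it and on
the unknowns that occur in limits, and guess the values of those that are
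smaller than $H$. Record these guesses as equations, using slack unknowns.
Guess the colors of the integers in $(-H,H)$. The earlier guesses determine
whether these colors respect the bounds. Reject if they do not, and otherwise
move their contribution to the right-hand side.

For a class $\gamma$, consider the unknown equal to $H$ and the unknowns in
the limits of the bounds that apply to its color. Let $z_\gamma$ be a greatest
of these in the preorder. It remains to find $z$ and finite sets $Y_\gamma$ of
absolute values such that
\begin{equation}\label{eq:tail}
Ez+\sum_\gamma\bigl(|Y_\gamma|\,P_\gamma+(\Sigma Y_\gamma)\,Q_\gamma\bigr)=t,
\qquad Y_\gamma\subseteq[z_\gamma,\infty),
\end{equation}
and such that distinct classes of the same sign have disjoint sets. We reuse
the names $E,P_\gamma,Q_\gamma,t,r,l,\alpha$ for the enlarged system. The
numbers $r$, $l$ and $\log\alpha$ are still polynomial, and the equations
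imply $z_\gamma\ge H\ge1$. There are at most $g=2^{n+1}$ classes. Put
$b=2(l+1)(g+1)^3$.

\begin{definition}[Skeleton]
Let $K\ge1$. A \emph{$K$-skeleton} declares each class \emph{small} or
\emph{large}, and gives a list of items for each sign. The list contains one
\emph{marker}, of length $0$, for each unknown $z_i$. It also contains at most
$b$ \emph{blocks} $(\gamma,\ell)$, where $\gamma$ is a small class of that
sign and $\ell\ge1$ is the length. The blocks of $\gamma$ come after the
marker of $z_\gamma$ and have total length at most $K$. \qed
\end{definition}

A skeleton determines a linear system over $\N$. Each item has an unknown
\emph{gap}. The \emph{position} of an item is its own gap plus the gaps and
lengths of all earlier items in its list. Each large class has unknowns
$k_\gamma$ and $s_\gamma$. The system has $2l$ equations stating that both
markers of $z_i$ have position $z_i$. It also has the $r$ equations of
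\eqref{eq:tail}, in which a large class contributes
$k_\gamma P_\gamma+s_\gamma Q_\gamma$ and a block $(\gamma,\ell)$ at position
$x$ contributes
\[
\ell P_\gamma+\Bigl(\ell x+\tbinom{\ell}{2}\Bigr)Q_\gamma .
\]
This is the contribution of the interval $[x,x+\ell)$. It is linear because
$\ell$ is fixed.

The system has at most $q=3l+2g+2b$ unknowns. The blocks have total length at
most $gK$, so all entries are bounded by $3\alpha(gK)^2$. The constant of
Lemma~\ref{l:stretch} can therefore be taken as
\[
C(K)=(2q+1)\bigl(3(r+2l)\alpha(gK)^2\bigr)^{r+2l}.
\]
A solution of the system is \emph{good} if every large class satisfies the
linear conditions
\[
k_\gamma\ge2,\qquad s_\gamma>C(K)\,k_\gamma,\qquad s_\gamma>C(K)\,z_\gamma.
\]
Finally, put $\delta=(r\alpha)^r$, $K_0=1$ and
$K_{j+1}=2(g\delta+1)(C(K_j)+1)$.

\begin{lemma}[Skeletons]\label{l:skel}
Problem \eqref{eq:tail} has a solution if and only if, for some $j\le lr$,
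some $K_j$-skeleton has a good solution.
\end{lemma}

\begin{proof}
Take a good solution for a $K$-skeleton, and apply Lemma~\ref{l:stretch} with
$\theta=1$. By (ii) and (iii), each large class has
$\deg\hat s_\gamma\ge\max(1,3\deg\hat k_\gamma,3\deg\hat z_\gamma)$. For every
$T\in\N$, the blocks of one sign denote disjoint intervals with at most $gK$
elements in all, and those of $\gamma$ lie in $[\hat z_\gamma(T),\infty)$.
They define $Y_\gamma$ for the small classes. For large $T$,
Lemma~\ref{l:place}(b) gives the sets of the large classes.

Conversely, take a solution of \eqref{eq:tail}. Put $k_\gamma=|Y_\gamma|$,
$s_\gamma=\Sigma Y_\gamma$ and $w_\gamma=\max(k_\gamma,z_\gamma)$. The
elements of $Y_\gamma$ are distinct and at least $z_\gamma\ge1$, so
\begin{equation}\label{eq:heavy}
s_\gamma\ge k_\gamma w_\gamma/2 .
\end{equation}
Let $V_{i,j}\subseteq\mathbb Q^r$ be the span of the vectors $Q_\gamma$ such
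that $z_\gamma$ is the unknown $z_i$ and $k_\gamma>K_j$. These spaces decrease
as $j$ grows, and $\sum_i\dim V_{i,0}\le lr$. So there is $j\le lr$ with
$V_{i,j}=V_{i,j+1}$ for all $i$. Write $C=C(K_j)$. Declare $\gamma$ small if
$k_\gamma\le K_j$, and large otherwise. Call a large class \emph{huge} if
$k_\gamma>K_{j+1}$, and \emph{medium} otherwise.

We first adjust the sums of the large classes. Let $\gamma$ be medium. By the
choice of $j$ and Cramer's rule, there is an integer relation
\[
d_\gamma Q_\gamma=\sum_\eta d_{\gamma\eta}Q_\eta,
\qquad d_\gamma\ge1,\quad |d_{\gamma\eta}|\le\delta,
\]
where $\eta$ ranges over the huge classes for which $z_\eta$ and $z_\gamma$
are the same unknown. For these classes $w_\gamma\le w_\eta$. Add
$(C+1)w_\gamma d_\gamma$ to $s_\gamma$, and subtract
$(C+1)w_\gamma d_{\gamma\eta}$ from each $s_\eta$. Do this for every medium
class. The equations are preserved, and each medium class now has
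$s_\gamma>Cw_\gamma$. A huge class $\eta$ loses at most $g\delta(C+1)w_\eta$.
By \eqref{eq:heavy} it started with at least $(g\delta+1)(C+1)w_\eta$, so it
still has $s_\eta>Cw_\eta$. Every large class also has $k_\gamma>K_j\ge1$.

We now describe the small classes of each sign. Choose an initial segment of
$\N$ that contains all their elements, and cut it just before each value
$z_i$. This gives at most $l+1$ intervals. Read each interval as a word whose
letters are the small classes and a blank. Rearrange each word by
Lemma~\ref{l:runs}. This preserves the cardinality and sum of each small
class. It also preserves the bounds, since no element crosses a value $z_i$.
There are now at most $b$ non-blank runs. List them and the markers in
increasing order of position, with markers first in case of a tie. This is a
$K_j$-skeleton. The distances between consecutive items, together with $z$ and
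the numbers $k_\gamma,s_\gamma$, form a good solution.
\end{proof}

\begin{proposition}\label{p:out}
Solvability of coloring systems with only constant and outward bounds is in
NEXPTIME.
\end{proposition}

\begin{proof}
The initial guesses have exponential size. The bit length of $K_{j+1}$ exceeds
that of $K_j$ by at most a polynomial factor. Hence $K_j$ and $C(K_j)$ have
exponentially many bits for $j\le lr$. Guess $j$ and a $K_j$-skeleton, with
lengths in binary. The existence of a good solution is an ILP problem of
exponential size. Lemma~\ref{l:skel} gives correctness.
\end{proof}

\subsection{Systems with at most one sum}\label{onesum}

Here we use the theorem of \citet{GS04}: it is decidable whether one quadratic
equation and finitely many linear inequalities, all with integer coefficients,
have a common integer solution.

\begin{proposition}\label{p:one}
Solvability of coloring systems with arbitrary bounds is decidable if there is
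at most one sum. It is in NP if there is none.
\end{proposition}

\begin{proof}
Take as \emph{cut points} the limits of the lower bounds, the limits of the
upper bounds increased by $1$, and two new integer unknowns that are to
enclose the support of $\chi$. Guess an enumeration $u_0\le\dots\le u_d$ of
the cut points, with the new unknowns at the ends. It determines the set
$R_i\subseteq R$ of colors that the bounds allow in $[u_i,u_{i+1})$ when this
segment is non-empty. For $c\in R_i$, let $k_{i,c}\ge0$ be the number of
integers of color $c$ in the segment. These numbers can be realized exactly
when $\sum_ck_{i,c}\le u_{i+1}-u_i$.

If $Q=0$, all conditions are now linear. By the sparsity bound, applied to the
vectors $(c,1)$, it suffices to guess at most $\nu$ colors for each segment.
This gives membership in NP.

Otherwise let the first column of $Q$ be the nonzero one, and put
$k_i=\sum_{c:c_1=1}k_{i,c}$. We claim that the sums of the $k$-element subsets
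of $[u,u')$, where $u\le u'$, are exactly the numbers $kx+\binom k2+y$ such
that
\begin{equation}\label{eq:segment}
u\le x\ \land\ \bigl((y=0\land x+k\le u')\lor(0<y<k\land x+k<u')\bigr).
\end{equation}
This is clear for $k=0$. For $k\ge1$, such a number is attained by taking
$[x,x+k)$ and increasing its $y$ greatest elements by $1$. Conversely, if $s$
is the sum of a $k$-element subset, then $ku\le s-\binom k2\le k(u'-k)$, and
division by $k$ with remainder gives $x$ and $y$.

So we introduce $x_i,y_i$ subject to \eqref{eq:segment} for each segment, and
choose one side of each disjunction. In \eqref{eq:main} we replace
$\sum_pp\,\chi(p)_1$ by a new unknown $s$, and we add
\[
2s=\sum_i\bigl(2k_ix_i+k_i(k_i-1)+2y_i\bigr).
\]
This is the only non-linear constraint, so the theorem of Grunewald and Segal
applies.
\end{proof}

\section{$\SAT$ is a decision procedure for $\Lf2$ and for formulas with one sum}
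\label{decproc}

\begin{theorem}[Decision procedure]\label{t:upper}
$\SAT$ decides the satisfiability of all $\Lf2$ formulas, and of all $\LS$
formulas with at most one sum constraint. Satisfiability is:
\begin{enumerate}[label=(\roman*),nosep]
\item in NP for $\Lf0$, and for $\LS$ formulas without sum constraints;
\item in $\NPPP$ for $\Lf1$;
\item in NEXPTIME for $\Lf2$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\Lf0$, $\Lf1$ and $\Lf2$, the solver runs $\flatten$ as in
Lemma~\ref{l:flat}(a), followed by the algorithm of Proposition~\ref{p:none},
\ref{p:const} or \ref{p:out}, respectively. On formulas with at most one sum
constraint it can instead use Lemma~\ref{l:flat}(b) and
Proposition~\ref{p:one}. By these results, some computation accepts exactly
when the formula is satisfiable. There are finitely many computations, and
each terminates. All three complexity classes are closed under
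nondeterministic polynomial-time many-one reductions such as $\flatten$.
\end{proof}

\begin{remark}[Expressiveness]
Both decidable classes are able to express relations that $\LC$ and $\LI$
cannot. The translation of Lemma~\ref{l:flat} preserves the values of the
integer variables. So the proof of Proposition~\ref{p:one} shows that the
solutions of a formula without sums, projected onto its integer variables,
form a set definable in Presburger arithmetic. The projection of
\eqref{eq:parabola} is not of this kind, because the least $s$ grows
quadratically with $k$. \qed
\end{remark}

\section{Lower bounds}\label{lower}

Since $\LC$ contains ILP, the fragments in Theorem~\ref{t:upper}(i) are
NP-complete. We now show that the other two upper bounds are also tight, and
that inward bounds cannot be added. We use $|A|$ and $\Sigma A$ inside linear
terms as abbreviations.

\begin{theorem}[Constant bounds]\label{t:const}
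Satisfiability of $\Lf1$ is $\NPPP$-hard, even for formulas whose only bound
is a single constraint $\lb(I,0)$.
\end{theorem}

\begin{proof}
The problem E-MAJSAT is $\NPPP$-complete \citep{LGM98}. Its input is a
propositional formula $\varphi(y_1,\dots,y_m,x_0,\dots,x_{d-1})$. It asks
whether some assignment to $\vec y$ makes $\varphi$ true for more than half of
the assignments to $\vec x$.

Let $W=2^d$. The constraints $\lb(I,0)$, $|I|=W$ and $\Sigma I=W(W-1)/2$ force
$I=[0,W)$. Take sets $X_0,\dots,X_{d-1}\subseteq I$, and put
$\xi(p)=\sum_{j:p\in X_j}2^j$. Then
\[
\sum_{p\in I}(p-\xi(p))^2=\frac{(W-1)W(2W-1)}6
 -\sum_j2^{j+1}\,\Sigma X_j+\sum_{j,j'}2^{j+j'}|X_j\cap X_{j'}| .
\]
The right-hand side is a linear term of polynomial size, and we require it to
be $0$. This holds exactly when each $X_j$ is the set of numbers in $I$ whose
$j$-th bit is $1$.

Add sets $Y_i$ with $Y_i=\emptyset\lor Y_i=I$. Evaluate $\varphi$ on the sets
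$Y_i$ and $X_j$ in the Boolean algebra of subsets of $I$, using one variable
for each subformula. The resulting set $Z$ consists of the satisfying
assignments to $\vec x$ for the chosen $\vec y$. Finally require $2|Z|>W$.
\end{proof}

For the next theorem let $\sigma_0=1$ and
$\sigma_{i+1}=\sigma_i(\sigma_i+1)$. We use the following result of
\citet[Proposition~12 and Section~6.3]{Can26}. Given a system $S$ of linear
constraints and equations $x=yz$ over $\N$, and a number $h$ in unary, it is
NEXPTIME-hard to decide whether $S$ has a solution with all values at most
$\sigma_h$. Cantone expresses this problem with inequalities $x\le yz$. The
proof below adapts his construction to the opposite inequalities, which are
the ones that outward bounds provide.

\begin{theorem}[Outward bounds]\label{t:out}
Satisfiability of $\Lf2$ is NEXPTIME-hard, even if all bounds have the form
$\lb^+$.
\end{theorem}

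\begin{proof}
All integer variables in this proof are constrained to be non-negative. The
least sum of $2y$ distinct integers in $[z-y,\infty)$ is $2yz-y$. So
\[
\lb^+(A,z-y)\ \land\ |A|=2y\ \land\ \Sigma A\le2x-y
\]
holds for some $A$ exactly when $y\le z$ and $x\ge yz$. Its disjunction with
the formula in which $y$ and $z$ are exchanged expresses $x\ge yz$.

Introduce variables $p_0,\dots,p_h$ with $p_0=1$ and $p_{i+1}\ge p_i(p_i+1)$.
Then $p_i\ge\sigma_i$, and equality for all $i$ is possible. With fresh
variables $u,v$ at each use, define
\begin{align*}
L_0(w,z)&:=w\le z,\\
L_{i+1}(w,z)&:=w\le u\ \land\ u\ge(p_i+1)v\ \land\ L_i(u,z+v).
\end{align*}
These formulas have polynomial size. We claim that $L_i(w,z)$ implies
$w\le\sigma_iz$. We also claim that, when $p_j=\sigma_j$ for all $j$, it can
be satisfied whenever $w\le\sigma_iz$. Both claims are clear for $i=0$. By
induction, $L_{i+1}(w,z)$ gives $(\sigma_i+1)v\le u\le\sigma_i(z+v)$. Hence
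$v\le\sigma_iz$ and $w\le u\le\sigma_{i+1}z$. For the second claim take
$v=\sigma_iz$ and $u=\sigma_{i+1}z$.

Given $S$, keep its linear constraints and add $L_h(x,1)$ for each of its
variables $x$. Replace each equation $x=yz$ by
\[
y+y'=p_h\ \land\ x\ge yz\ \land\ x'\ge y'z\ \land\ L_h(x+x',z),
\]
with $x',y'$ fresh. These constraints give
$x+x'\ge yz+y'z\ge\sigma_hz\ge x+x'$, so $x=yz$. Conversely, a solution of $S$
bounded by $\sigma_h$ extends to the new formula with $p_i=\sigma_i$,
$y'=\sigma_h-y$ and $x'=y'z$.
\end{proof}

\begin{theorem}[Inward bounds]\label{t:in}
Satisfiability is undecidable for $\Lf0$ extended with bounds of the form
$\ub^+$.
\end{theorem}

\begin{proof}
The constraints $\ub^+(A,k)\land|A|=k\land\Sigma A=y$ imply $k\ge0$ and
$y\le k(k+1)/2$. The constraints $\ub^+(B,0)\land|B|=k+1\land\Sigma B=-y$
imply $y\ge k(k+1)/2$. The sets $A=[1,k]$ and $B=[-k,0]$ attain equality. So
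squaring on $\N$ is definable, since $k^2=2y-k$. Then multiplication is
definable too, and undecidability follows from that of Hilbert's tenth problem
\citep{Mat70}.
\end{proof}

The formulas in these three proofs relate sets to integers only through
cardinalities, sums and bounds. Replacing every element $p$ by $-p$ therefore
gives the same results for $\ub(I,0)$, $\ub^-$ and $\lb^-$. Together with
Theorem~\ref{t:upper}, this settles every combination of bounds.

\begin{corollary}[Classification]
Extend $\Lf0$ with any selection of the following six kinds of bounds:
constant $\lb$, constant $\ub$, $\lb^+$, $\ub^-$, $\lb^-$, $\ub^+$. If an
inward kind is selected, satisfiability is undecidable. Otherwise it is
NEXPTIME-complete if an outward kind is selected, $\NPPP$-complete if the
selection is non-empty and has only constant kinds, and NP-complete if the
selection is empty.
\end{corollary}

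\section{Related work}\label{related}

The closest results are the decision procedures of \citet{CR23,CR24}, which
build on \citet{Zar02}. Theorem~\ref{t:upper} implies the decidability of both
of their languages, by a proof that does not use their solvers. Those solvers
are implemented and return a finite representation of all solutions, whereas
$\SAT$ only decides satisfiability.

The routine $\flatten$ follows the usual model construction of computable set
theory \citep{FOS80}. The use of the sparsity bound to limit the number of
Venn regions is due to \citet{KR07}. \citet{KPS10} treat cardinality together
with extrema of ordered sets. Thus the NP bound for formulas without sums is
essentially known for sets that are not nested, and we do not count it among
our contributions.

Sums have mostly been studied for collections that allow repeated values.
\citet{RSSS98} consider minimum, maximum, sum, count and average over
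multisets, and prove several classes of such constraints undecidable.
Theorem~\ref{t:in} is an elementary result of the same type. Decidable logics
with sums are given by \citet{PK08} for multisets, and by \citet{Ray23} and
\citet{HR25} for arrays. There the summands need not be distinct, so the
effects shown in Example~\ref{ex:basic} do not arise. We know of no earlier
decision procedure for sums and cardinalities of unbounded finite sets of
natural numbers under the Boolean operations.

\citet{GMWK02} decide linear constraints with inequalities $x\le yz$ by moving
along unbounded directions of a polyhedron. \citet{RHK23} obtain NP bounds for
inequalities $x\ge y^d$ and, separately, $x\le y^d$. Lemma~\ref{l:stretch}
takes its idea from this line of work, and Theorem~\ref{t:out} rests on
\citet{Can26}. Our upper bounds must in addition account for exponentially
many regions that compete for the same integers.

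Two of the lemmas borrow techniques from other fields. The exchanges used for
Lemma~\ref{l:runs} generalize a rule known for binary words with equal Parikh
matrices \citep{FR04}. Lemma~\ref{l:short} combines the hybrid argument of
\citet{Yao82} with the minimax form of boosting \citep{Fre95}, in the spirit
of the work on small circuits for membership comparable sets \citep{Ogi95}.

\section{Concluding Remarks}\label{concl}

We have shown that any number of sum constraints can be added to the theory of
hereditarily finite sets with cardinality, provided that all bounds are
constant or outward, and we have determined the complexity of each such
fragment. With arbitrary bounds, one sum constraint is decidable and an
unrestricted number is not.

We have not determined how many sum constraints are needed for undecidability,
and we have not implemented $\SAT$. The procedure for $\Lf0$ is the natural
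first candidate for integration into a constraint solver, since it needs only
propositional reasoning and ILP.

\begin{thebibliography}{99}
\small

\bibitem[Cantone(2026)]{Can26}
Cantone, D. 2026. Prequadratic Diophantine satisfiability is
NEXPTIME-complete. Preprint, arXiv:2612.34346.

\bibitem[Cristi\'a and Rossi(2023)]{CR23}
Cristi\'a, M. and Rossi, G. 2023. Integrating cardinality constraints into
constraint logic programming with sets. \emph{Theory Pract. Log. Program.} 23.
arXiv:2102.05422.

\bibitem[Cristi\'a and Rossi(2024)]{CR24}
Cristi\'a, M. and Rossi, G. 2024. A decision procedure for a theory of finite
sets with finite integer intervals. \emph{ACM Trans. Comput. Log.} 25.
arXiv:2105.03005.

\bibitem[Dovier et~al.(2000)]{DPPR00}
Dovier, A., Piazza, C., Pontelli, E., and Rossi, G. 2000. Sets and constraint
logic programming. \emph{ACM Trans. Program. Lang. Syst.} 22, 861--931.

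\bibitem[Eisenbrand and Shmonin(2006)]{ES06}
Eisenbrand, F. and Shmonin, G. 2006. Carath\'eodory bounds for integer cones.
\emph{Oper. Res. Lett.} 34, 564--568.

\bibitem[Ferro et~al.(1980)]{FOS80}
Ferro, A., Omodeo, E.~G., and Schwartz, J.~T. 1980. Decision procedures for
some fragments of set theory. In \emph{CADE-5}.

\bibitem[Foss\'e and Richomme(2004)]{FR04}
Foss\'e, S. and Richomme, G. 2004. Some characterizations of Parikh matrix
equivalent binary words. \emph{Inf. Process. Lett.} 92, 77--82.

\bibitem[Freund(1995)]{Fre95}
Freund, Y. 1995. Boosting a weak learning algorithm by majority.
\emph{Inf. Comput.} 121, 256--285.

\bibitem[Givan et~al.(2002)]{GMWK02}
Givan, R., McAllester, D., Witty, C., and Kozen, D. 2002. Tarskian set
constraints. \emph{Inf. Comput.} 174, 105--131.

\bibitem[Grunewald and Segal(2004)]{GS04}
Grunewald, F. and Segal, D. 2004. On the integer solutions of quadratic
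equations. \emph{J. Reine Angew. Math.} 569, 13--45.

\bibitem[Herrmann and R\"ummer(2025)]{HR25}
Herrmann, R. and R\"ummer, P. 2025. What's decidable about arrays with sums?
In \emph{CADE-30}.

\bibitem[Kuncak et~al.(2010)]{KPS10}
Kuncak, V., Piskac, R., and Suter, P. 2010. Ordered sets in the calculus of
data structures. In \emph{CSL 2010}.

\bibitem[Kuncak and Rinard(2007)]{KR07}
Kuncak, V. and Rinard, M. 2007. Towards efficient satisfiability checking for
Boolean algebra with Presburger arithmetic. In \emph{CADE-21}.

\bibitem[Littman et~al.(1998)]{LGM98}
Littman, M.~L., Goldsmith, J., and Mundhenk, M. 1998. The computational
complexity of probabilistic planning. \emph{J. Artif. Intell. Res.} 9, 1--36.

\bibitem[Matiyasevich(1970)]{Mat70}
Matiyasevich, Y. 1970. Enumerable sets are Diophantine.
\emph{Dokl. Akad. Nauk SSSR} 191, 279--282.

\bibitem[Ogihara(1995)]{Ogi95}
Ogihara, M. 1995. Polynomial-time membership comparable sets.
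\emph{SIAM J. Comput.} 24, 1068--1081.

\bibitem[Papadimitriou(1981)]{Pap81}
Papadimitriou, C.~H. 1981. On the complexity of integer programming.
\emph{J. ACM} 28, 765--768.

\bibitem[Piskac and Kuncak(2008)]{PK08}
Piskac, R. and Kuncak, V. 2008. Decision procedures for multisets with
cardinality constraints. In \emph{VMCAI 2008}.

\bibitem[Raya(2023)]{Ray23}
Raya, R. 2023. Combinatory array logic with sums. arXiv:2311.06582.

\bibitem[Raya et~al.(2023)]{RHK23}
Raya, R., Hamza, J., and Kun\v{c}ak, V. 2023. On the complexity of convex and
reverse convex prequadratic constraints. In \emph{LPAR 2023}.

\bibitem[Ross et~al.(1998)]{RSSS98}
Ross, K.~A., Srivastava, D., Stuckey, P.~J., and Sudarshan, S. 1998.
Foundations of aggregation constraints. \emph{Theor. Comput. Sci.} 193,
149--179.

\bibitem[Schrijver(1986)]{Sch86}
Schrijver, A. 1986. \emph{Theory of Linear and Integer Programming}. Wiley.

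\bibitem[Toda and Watanabe(1992)]{TW92}
Toda, S. and Watanabe, O. 1992. Polynomial-time 1-Turing reductions from \#PH
to \#P. \emph{Theor. Comput. Sci.} 100, 205--221.

\bibitem[Yao(1982)]{Yao82}
Yao, A.~C. 1982. Theory and applications of trapdoor functions. In
\emph{FOCS 1982}.

\bibitem[Zarba(2002)]{Zar02}
Zarba, C.~G. 2002. Combining sets with integers. In \emph{FroCoS 2002}.

\end{thebibliography}

\appendix

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{l:place} (Placement)]
(a) Put $m'=m+k+|F|$. Take the $k-2$ least elements of
$[m,\infty)\setminus F$. They are all smaller than $m'$, so the amount $s'$
still missing satisfies
\[
s'\ge s-(k-2)m'>2m'+k|F|\ge2(m'+|F|).
\]
Hence the sets $\{m'+i,\ s'-m'-i\}$, for $0\le i\le|F|$, are $|F|+1$ disjoint
pairs in $[m',\infty)$, each with sum $s'$. One of them avoids $F$.

(b) Treat the triples in order of increasing $\deg\hat k_\gamma$. When
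$\gamma$ is treated, $F$ and the sets already chosen have
$O(\hat k_\gamma(T))$ elements in all. The threshold in (a) is then $O(T^d)$,
where $d=\deg\hat k_\gamma+\max(\deg\hat k_\gamma,\deg\hat m_\gamma)$. Since
$d<\deg\hat s_\gamma$, part (a) applies for all large $T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:stretch} (Stretching)]
Let $\Delta=(ra)^r$. The polyhedron $\{x\ge0:Mx=t\}$ is pointed. So $v$ is a
convex combination of its vertices plus a non-negative combination of at most
$q$ extreme rays of its recession cone \citep[Chapters~7 and~8]{Sch86}. By
Cramer's rule, the vertices have entries at most $\Delta$, and the rays have
integer generators with entries at most $\Delta$. Rounding down the
coefficients of these generators gives
\[
v=u+\lambda_1g_1+\dots+\lambda_kg_k,\qquad k\le q,\qquad
0\le\lambda_1\le\dots\le\lambda_k.
\]
Here $u$ and the $g_j$ are vectors over $\N$, $Mg_j=0$, the entries of $g_j$
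are at most $\Delta$, and those of $u$ are at most $(q+1)\Delta$. Put
\[
\hat v=v+\sum_{j:\lambda_j>\theta}T^{3^j}g_j .
\]
Then $M\hat v=t$ and $\hat v(0)=v$.

If $\hat v_e$ is not constant, then $(g_j)_e\ge1$ for some $j$ with
$\lambda_j>\theta$, so $v_e>\theta$. This proves (i). If $\hat v_e$ is
constant, then $v_e\le(q+1)\Delta+q\Delta\theta\le C\theta$. This proves (ii).

Claim (iii) is trivial if $\hat v_e$ is constant. Otherwise let
$\deg\hat v_e=3^j$, so that $v_e\ge\lambda_j>\theta\ge1$. If $(g_i)_f=0$ for
all $i>j$, then
$v_f\le(q+1)\Delta+q\Delta\lambda_j\le C\lambda_j\le Cv_e$. So $v_f>Cv_e$
implies $(g_i)_f>0$ for some $i>j$. Since $\lambda_i\ge\lambda_j>\theta$, we
get $\deg\hat v_f\ge3^{j+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sparse} (Sparse profiles)]
Replacing each $s_c$ by $s_c-\mu k_c$ is an invertible operation that
preserves profiles and equality of totals. So we may assume $\mu=0$.

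Choose maximal linearly independent subsets $B_1$ of $G$, $B_2$ of
$G\setminus B_1$, and $B_3$ of $G\setminus(B_1\cup B_2)$. Let $B$ be their
union. Then $|B|\le3n$, and the span of each $B_j$ contains $G\setminus B$.

Apply the sparsity bound to $\sum_Gs_cc-\rho\sum_Bc$, and add $\rho\sum_Bc$
back. This gives $s''\in\N^G$ with $\sum s''_cc=\sum s_cc$ and
$s''_c\ge\rho$ on $B$. Its support $G''$ contains $B$ and has at most $3n+\nu$
elements. Treat $\sum_Gk_cc-\sum_{G''}\min(k_c,2)\,c$ in the same way. This
gives $k'\in\N^G$ with $\sum k'_cc=\sum k_cc$ and $k'_c\ge\min(k_c,2)$ on
$G''$. Its support $G'$ contains $G''$ and has at most $3n+2\nu$ elements.

It remains to separate the sums of the colors with $k'_c=1$. Let
$W=\{w\in\mathbb Q^{G'}:\sum w_cc=0\}$. For each $c\in G'\setminus B_1$,
Cramer's rule gives an integer vector $w^c\in W$ that is supported on
$B_1\cup\{c\}$, is positive at $c$, and has entries of absolute value at most
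$n!$. These vectors form a basis of $W$. Put
\[
s'=s''+\sum_{c\in G'\setminus B_1}x_cw^c,\qquad x_c\in\{0,\dots,4^n\}.
\]
Every such $s'$ has the right total. It is non-negative, because coordinates
outside $B_1$ do not decrease and those in $B_1$ decrease by at most
$2^n4^nn!=\rho$.

Let $a\ne b$ with $k'_a=k'_b=1$. We claim that $s'_a-s'_b$, as an affine
function of $x$, is not identically zero. Suppose it is. Then $s''_a=s''_b$,
and $w_a=w_b$ for all $w\in W$. By the latter, there is a linear form
$\lambda$ on $\mathbb Q^n$ with $\lambda(a)=1$, $\lambda(b)=-1$, and
$\lambda=0$ on $G'\setminus\{a,b\}$. One of the three disjoint sets $B_j$
contains neither $a$ nor $b$. The form $\lambda$ vanishes on that set, and
therefore on $G\setminus B$. It follows that $a,b\in B$ and that $\lambda$
vanishes on all of $G\setminus\{a,b\}$. Since $B\subseteq G''$, we have
$k_a=k_b=1$. Applying $\lambda$ to $\sum s_cc=\sum s''_cc$ gives
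$s_a-s_b=s''_a-s''_b=0$. This contradicts the definition of a profile and
proves the claim.

The product of these affine functions over all such pairs is a nonzero
polynomial of degree less than $4^n$. So it is nonzero for some choice of
$x_c\in\{0,\dots,4^n\}$. That choice gives the required profile.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:runs} (Few runs)]
Order the letters. Among the rearrangements with the right sums of positions,
let $w$ be the lexicographically least. A \emph{boundary} is a position $p$
with $w_p\ne w_{p+1}$, and its \emph{type} is $(w_p,w_{p+1})$. Mark the last
two boundaries of each type, or all of them if there are fewer than two. At
most $2m(m-1)$ boundaries are marked.

Suppose that $m$ consecutive boundaries are unmarked. They separate $m+1$
runs, two of which have the same letter. So some of these boundaries have
types $(a_1,a_2),\dots,(a_k,a_1)$, where $k\ge2$ and the $a_i$ are distinct.
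Renumber cyclically so that $a_1>a_2$, and read indices modulo $k$. Each of
these types has two marked boundaries, and both lie to the right of the whole
unmarked stretch.

Let $p_1$ be a boundary of type $(a_1,a_2)$ in the stretch. For $i=2,\dots,k$,
choose a marked boundary $p_i$ of type $(a_i,a_{i+1})$ with
$p_i\ne p_{i-1}+1$. The pairs $\{p_i,p_i+1\}$ are disjoint. Indeed,
$p_j=p_i+1$ forces $j\equiv i+1$, which is excluded by our choice if $j\ne1$
and by $p_1<p_k$ if $j=1$.

Exchange the two letters in each pair. Each $a_i$ moves once to the right and
once to the left, so all sums of positions are unchanged. The first changed
position is $p_1$, where the letter decreases. This contradicts the choice of
$w$. Hence there are never $m$ consecutive unmarked boundaries, and $w$ has at
most $(2m(m-1)+1)m\le2m^3$ runs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:short} (Short descriptions)]
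Order the colors as binary numbers. Call a coloring of $J\subseteq[-N,N]$
\emph{canonical} if it is the lexicographically least coloring of $J$ with its
value. A restriction of a canonical coloring is canonical. Otherwise we could
replace the restriction by a smaller coloring of the same value, and obtain a
smaller coloring of the whole set with the same value.

Every $J$ has at most $\bigl((2N+2)(2N^2+1)\bigr)^n$ canonical colorings,
since this bounds the number of values. Let $L$ be least such that this number
is at most $2^{L-1}$. Then $L$ is polynomial in the size of $\Psi$.

Let $\Omega=[-N,N]\times\{1,\dots,n\}$. We define a test $\tau$ on lists of
$L$ pairs $(x_i,b_i)$, where $x_i=(p_i,j_i)\in\Omega$ and $b_i\in\{0,1\}$. It
returns $1$ if some canonical coloring $\psi$ of $\{p_1,\dots,p_L\}$ has
$\psi(p_i)_{j_i}=b_i$ for all $i$, and returns $0$ otherwise. This is a
$\Sigma^p_2$ predicate, and it does not depend on the order of the list.

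Let $\chi_0$ be the canonical coloring of $[-N,N]$ with the given value, and
put $\beta(p,j)=\chi_0(p)_j$. For any $x_1,\dots,x_L$, the test accepts the
true bits $b_i=\beta(x_i)$. It accepts at most half of the $2^L$ bit vectors.

Fix a probability distribution $\pi$ on $\Omega$, and draw $x_1,\dots,x_L$
independently from it. Let $h_i$ be the probability of acceptance when
$b_1,\dots,b_i$ are the true bits and the other bits are uniform and
independent. Then $h_L=1$ and $h_0\le1/2$, so $h_i-h_{i-1}\ge1/(2L)$ for some
$i$. For a list $\kappa$ of $L-1$ pairs, define
\[
g_\kappa(x)=\tau(\kappa,(x,1))-\tau(\kappa,(x,0))\in\{-1,0,1\}.
\]
The pairs other than the $i$-th form a random list $\kappa$. It has the same
distribution in the experiments for $h_i$ and $h_{i-1}$, and it is independent
of $x_i$. Therefore
\[
h_i-h_{i-1}=\tfrac12\,\mathbb E_\kappa\,\mathbb E_{x\sim\pi}
 \bigl[(2\beta(x)-1)\,g_\kappa(x)\bigr].
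\]
So for every $\pi$ there is a list $\kappa$ with
$\mathbb E_{x\sim\pi}[(2\beta(x)-1)g_\kappa(x)]\ge1/L$.

By the minimax theorem, there is a distribution on lists such that
$\mathbb E_\kappa[(2\beta(x)-1)g_\kappa(x)]\ge1/L$ for every $x\in\Omega$.
Draw $m=\lfloor2L^2\ln|\Omega|\rfloor+1$ lists independently from it. By
Hoeffding's inequality, for each $x$ the probability that
$(2\beta(x)-1)\sum_ig_{\kappa_i}(x)\le0$ is at most
$e^{-m/(2L^2)}<1/|\Omega|$. Hence there are $\kappa_1,\dots,\kappa_m$ such
that, for all $x\in\Omega$,
\[
\beta(x)=1\iff\sum_{i=1}^mg_{\kappa_i}(x)>0 .
\]
Let $w$ encode these lists; its length is polynomial. The algorithm computes
$\chi_w(p)_j$ by evaluating the right-hand side at $x=(p,j)$, with $\tau$ as
its oracle, and returns $0$ on malformed strings. Then $\chi_w=\chi_0$.
\end{proof}

\end{document}
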